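# A Short Proof of the Selection Theorem for One Covariate at a Time Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the main theorem of Chudik, Kapetanios and Pesaran (2018) on the One Covariate at a Time Multiple Testing (OCMT) procedure. We bound the $t$-ratios of a covariate over all relevant conditioning sets at once, after which the theorem reduces to a counting argument. Every rate in the original theorem is recovered, and several are improved. Three counterexamples show that the theorem is false exactly as printed. We prove it with the tacit conditions of the original proof made explicit and one apparent misprint corrected.

**Keywords:** OCMT, multiple testing, variable selection, simultaneous inference, martingales

**JEL Classifications:** C52, C55

## 1 Introduction

This paper offers a simpler proof of Theorem 1 of Chudik, Kapetanios and Pesaran (2018, hereafter CKP). That theorem bounds the number of stages taken by OCMT, the probability that it selects all signals and no noise variable, and its true positive, false positive and false discovery rates. We retain hidden and weak signals, a growing number of pseudo-signals, martingale difference data, and the full range of critical values.

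CKP follow the procedure stage by stage. They condition on how many variables have been selected and on when selection stops, and draw on nearly twenty lemmas about truncation, random denominators and inverse sample covariance matrices. We instead call a noise variable *bad* if it is significant given some conditioning set in a fixed class. A noise variable turns out to be scarcely more likely to be bad than to be significant in a single test. When few variables are bad, the procedure never leaves the class, and each stage finds a signal until none is missing. The proof has three lemmas and uses no result of CKP.

One qualification is needed. The printed theorem is false, for the reasons given in Section 4. Its proof uses conditions that its statement omits, notably a homoskedasticity condition, and it applies a bound for fixed regressors to regressors chosen from the data. One of its conclusions also has "min" where "max" is required. We state the missing conditions, indicate where CKP use them, and prove all the conclusions with this one correction.

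Later work treats related settings. Chudik et al. (2024) allow parameter instability and nearly $T^{1/2}$ pseudo-signals, but consider a single stage. Su et al. (2023) study several stages in additive models, with independent observations and thresholds inflated by a diverging factor. Kapetanios et al. (2026) analyse a variant that admits one covariate per stage. They also work with population residuals over a fixed class of conditioning sets, but their basic recovery theorem takes the critical value exponent to be sufficiently large. To our knowledge, none of these arguments yields the multi-stage rates of CKP.

Several ideas below are borrowed. Protecting against selection by covering all submodels is the approach of Berk et al. (2013); see also Bachoc et al. (2018). Deriving least squares expansions for all submodels from one bound on sample moments follows Kuchibhotla et al. (2018). Our exponential supermartingale is due to Delyon (2009). Proposition 1 quantifies CKP's Lemma A1 by an inequality familiar from forward regression (Das and Kempe, 2011), and counting false selections by Markov's inequality is also CKP's idea. The step we believe to be new is Lemma A3, which uses the sunflower lemma to show that sparse projections take only boundedly many essentially different values.

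Section 2 describes the model and the procedure. Section 3 states the assumptions and results, Section 4 gives the counterexamples, and Section 5 concludes. All proofs are in the Appendix.

**Notations:** $C$ is a positive constant that may change from one use to the next. It does not depend on $n$, on the covariate or conditioning set under discussion, or on the tolerance $\eta$ used in the Appendix. We write $f_n\asymp g_n$ if $f_n/g_n$ is bounded above and away from zero. Statements are made for all sufficiently large $n$. An event is *negligible* if its probability is $O(n^{-b})$ for every $b>0$.

## 2 The Model and the OCMT Procedure

The data are generated by

$$y_t=a+\sum_{i=1}^k\beta_ix_{it}+u_t,\qquad t=1,\dots,T. \tag{1}$$

Of the $n$ covariates, the first $k\ge1$ are the *signals*, the next $k^*$ are the *pseudo-signals*, and the rest are *noise variables*. Put $R=\{1,\dots,k+k^*\}$ and $N=\{k+k^*+1,\dots,n\}$.

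For $S\subseteq\{1,\dots,n\}$, let $\mathbf M_S$ be the residual maker for an intercept and the covariates in $S$. The $t$-ratio of covariate $i\notin S$ given $S$ is

$$t_{i,S}=\frac{\mathbf x_i'\mathbf M_S\mathbf y}{\hat\sigma_{i,S}\sqrt{\mathbf x_i'\mathbf M_S\mathbf x_i}},\qquad \hat\sigma_{i,S}^2=T^{-1}\mathbf y'\mathbf M_{S\cup\{i\}}\mathbf y, \tag{2}$$

and is set to zero if undefined. For fixed $0<p<1$ and $c>0$, the critical values are

$$c_p(n,\delta)=\Phi^{-1}\Big(1-\frac{p}{2cn^\delta}\Big)=(1+o(1))\sqrt{2\delta\ln n}. \tag{3}$$

OCMT starts from $S_{(0)}=\varnothing$ and at stage $j$ sets

$$S_{(j)}=S_{(j-1)}\cup\{i\notin S_{(j-1)}:|t_{i,S_{(j-1)}}|>c_p(n,\delta_j)\},$$

where $\delta_1=\delta$ and $\delta_j=\delta^*$ for $j\ge2$. It stops at the first stage that adds nothing. Let $\hat P$ be the number of stages that add something, and $\hat S$ the final set.

An approximating model is selected on the event $\mathcal A_0=\{\{1,\dots,k\}\subseteq\hat S\subseteq R\}$. The true positive, false positive and false discovery rates are

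$$TPR=\frac{|\hat S\cap\{1,\dots,k\}|}{k},\qquad FPR=\frac{|\hat S\setminus\{1,\dots,k\}|}{n-k},\qquad FDR=\frac{|\hat S\cap N|}{|\hat S|+1}.$$

As in CKP's proof, the false discoveries are the selected noise variables.

## 3 The Selection Theorem

Throughout, for some $\kappa_1>0$,

$$T\asymp n^{\kappa_1},\qquad k^*=O(n^\epsilon),\qquad 0\le\epsilon<\min\{1,\kappa_1/2\},\qquad \delta^*\ge\delta>0. \tag{4}$$

Fix $0\le\nu<\kappa_1/2$ and $0\le\vartheta<1/2$, and put $l=\lfloor n^\nu\rfloor$. CKP's theorem corresponds to $\nu=\kappa_1/3$. The covariates have time-invariant means. Subtracting these means and the intercept $a$ changes no $t$-ratio, so we take them all to be zero.

A *combination* is a linear combination, with non-random coefficients, of the series $1,x_1,\dots,x_n,u$. For combinations $v$ and $w$, define

$$\langle v,w\rangle=T^{-1}\sum_{t=1}^TE(v_tw_t),\qquad \|v\|^2=\langle v,v\rangle .$$

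Let $P_Sv$ be the orthogonal projection of $v$ on the span of $1$ and $\{x_j:j\in S\}$, and let $v^S=v-P_Sv$. The net effect of covariate $i$ is $\theta_i=\langle x_i,y\rangle$, and $S^\circ=\{i:|\theta_i|\ge T^{-\vartheta}\}$ collects the covariates whose net effects are large enough to detect.

We need two further definitions.

- A set $S$ is *admissible* if it is empty, or if it contains $S^\circ$ and fewer than $l$ noise variables.
- A pair of combinations $(v,w)$ is a *null pair* if $v$ involves only noise variables while $w$ involves only $u$ and covariates in $R$, or if $v$ involves only covariates while $w$ is a multiple of $u$.

Let $\mathcal F^x_t$, $\mathcal F_t^u$ and $\mathcal F_t$ be the filtrations generated by the covariates, by the errors, and by both.

**Assumption A** *The series $u_t$, $x_{it}x_{jt}-E(x_{it}x_{jt})$ and $x_{it}u_t$ are martingale differences for $\mathcal F_t^u$, $\mathcal F_t^x$ and $\mathcal F_t$, respectively, and $E(u_t^2)=\sigma^2>0$. The noise variables are independent of the covariates in $R$.*

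**Assumption B** *For every $q\geq 1$, $E|x_{it}|^q$ and $E|u_t|^q$ are bounded uniformly in $i$, $t$ and $n$.*

**Assumption C** *The number $k$ is fixed, and $T^{-\vartheta}\le|\beta_i|\le C$ for $i\le k$.*

**Assumption D** *There is a constant $M$ such that $P_Sx_i$ has at most $M$ nonzero coefficients whenever $S$ is admissible and $i\notin S$.*

**Assumption E**

*(i) The series $x_{it}$ and $u_t^2-\sigma^2$ are martingale differences for $\mathcal F_t^x$ and $\mathcal F_t^u$, respectively.*

*(ii) For every null pair, $v_tw_t$ is a martingale difference for $\mathcal F_t$, and*

$$T^{-1}\sum_{t=1}^TE(v_t^2w_t^2\mid\mathcal F_{t-1})\le\|v\|^2\|w\|^2. \tag{5}$$

*(iii) For some constant $0<\lambda\le1$, the eigenvalues of $(\langle x_i,x_j\rangle)_{i,j\in S}$ are at least $\lambda$ whenever $|S\cap N|\le l$.*

Assumption A restates CKP's Assumptions 2 and 3. Assumption B is weaker than their exponential tail condition, Assumption 4. Assumption C follows from their Assumption 6 on increasing $\vartheta$ slightly.

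Assumption D is our reading of their Assumption 5. CKP impose that assumption on the selected regressors. These are random, while the assumption concerns population moments, so we read it as a condition on the values that the selected set can take. If $k\ge2$ and the data have an everywhere positive density, every set is a possible value of $S_{(1)}$, and Assumption D asks less than the printed hypothesis. If $k=1$, the printed hypothesis covers only the intercept. Their Lemma A20 nevertheless uses it at stage $k+1$, and Example 2 shows that it cannot be dropped there.

Assumption E collects the conditions that CKP use without listing them in the theorem.

- Part (i) is used in their Lemmas A6–A8. Their Section 4.2 describes the martingale difference property of the covariates as maintained up to that point.
- Part (ii) is used for pairs of projection residuals, as the identity $\omega^2_{xe,T}=\sigma^2_{e,(T)}\sigma^2_{x,(T)}$ in the proof of their Lemma A10. They justify it by independence of the errors and the covariates. Under that independence, Assumptions A and E(i) give $E(v_tw_t\mid\mathcal F_{t-1})=0$ and $E(v_t^2w_t^2\mid\mathcal F_{t-1})=E(v_t^2)E(w_t^2)$ for every null pair. Part (ii) follows if either group of covariates has time-invariant covariances, as the matrix $\boldsymbol\Sigma_{qq}$ in their Assumption 5 presupposes.
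- Part (iii) extends the population form of their Assumption 1 to sets containing noise variables. They use it when the proof of their Lemma A6 invokes Lemma A14.

The theorem rests on two propositions, one on power and one on size. Each holds simultaneously over conditioning sets, so each can be applied to sets chosen from the data.

**Proposition 1** *Let (4) and Assumptions A–E hold. Outside a negligible event, $S^\circ\subseteq S_{(1)}$, and every admissible set $S$ that omits a signal omits some signal $i$ with $|t_{i,S}|>c_p(n,\delta^*)$.*

Say that an admissible set $S$ is *null for* $i$ if $i\notin S$ and either $i\in N$ or $S$ contains all the signals.

**Proposition 2** *Let (4) and Assumptions A–E hold. For any $d>0$ and $0<\varkappa<1$, uniformly in $i$,*

$$\Pr\big(|t_{i,S}|>c_p(n,d)\text{ for some }S\text{ null for }i\big)=O(n^{-\varkappa d}).$$

**Theorem 1** *Let (4) and Assumptions A–E hold. For any $0<\varkappa<1$:*

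*(a) the number of stages satisfies*

$$\Pr(\hat P>k)=O(n^{1-\varkappa\delta^*})+O(n^{1-\nu-\varkappa\delta});$$

*(b) the probability of selecting an approximating model satisfies*

$$\Pr(\mathcal A_0)=1-O(n^{1-\varkappa\delta});$$

*(c) the selection rates satisfy*

$$E(TPR)=1-O(n^{1-\nu-\varkappa\delta}),\qquad E(FDR)=O(n^{1-\varkappa\delta}),$$

$$E(FPR)\le\frac{k^*}{n-k}+O(n^{-\varkappa\delta})+O(n^{1-\nu-\varkappa\delta}).$$

*In particular, $TPR\to_p1$ and $FPR\to_p0$ if $\delta>\max\{0,1-\nu\}$, while $\Pr(\mathcal A_0)\to1$ and $FDR\to_p0$ if $\delta>1$.*

**Remark 1** Taking $\nu=\kappa_1/3$ gives CKP's equations (29)–(32) and their limit statements, with "max" for "min" in the statement on $FPR$. An upper bound suffices for their (32), because $k^*/(n-k)$ is within its $O(n^{\epsilon-1})$ remainder. If Assumptions D and E are granted only for each $\nu<\kappa_1/3$, the same rates follow on increasing $\varkappa$ slightly.

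**Remark 2** Theorem 1 goes beyond the original in several respects. The term $O(n^{2-\varkappa\delta^*})$ disappears from (b), so $\delta^*>2$ is unnecessary. The bound on $FPR$ no longer involves $\delta^*$. The condition $\delta>2-\kappa_1/3$ for $FDR$ is removed. Finally, $\epsilon$ and $\nu$ are limited by $\kappa_1/2$ rather than $\kappa_1/3$.

**Remark 3** With $\nu=0$, admissible sets contain no noise variables, and the assumptions place no restriction on correlations among noise variables. Part (b) and the bound on $FDR$ hold unchanged.

## 4 Counterexamples to the Printed Statement

This section plays no part in the proof of Theorem 1. In each example the observations are independent and identically distributed over $t$, with $k=1$ and $k^*=\lceil n^{1/10}\rceil$. The pseudo-signals are $x_{jt}=x_{1t}/\sqrt{k^*}+g_{jt}$. The variables $x_{1t},g_{jt},e_t,f_t$ are standard normal, and all underlying draws are independent. The covariance matrix of the covariates in $R$ has eigenvalues in $[1/4,4]$, and the hypotheses printed in CKP's theorem hold. The calculations are in Section A.4.

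**Example 1 (heteroskedasticity).** Let $T=n$, $\beta_1=1$ and $(\delta,\delta^*)=(2,3)$. Let $s_t$ be Bernoulli with mean $1/3$, and put $u_t=3s_te_t$ and $x_{it}=s_tg_{it}$ for $i\in N$. CKP's (30) gives $\Pr(\mathcal A_0)\to1$, but in fact $\Pr(\mathcal A_0)\to0$. Thus (5) cannot be omitted.

**Example 2 (conditioning on selected regressors).** Let $T=n^3$, $\beta_1=T^{-1/4}$ and $(\delta,\delta^*)=(1,2)$. Let $u_t=\pm1$ with equal probabilities, and $x_{it}=f_t+g_{it}$ for $i\in N$. CKP's (29) gives $\Pr(\hat P>1)=O(n^{-4/5})$, but in fact $\Pr(\hat P>1)\ge n^{-1/4+o(1)}$. With $\nu=\kappa_1/3=1$, Assumption D is the only one of our assumptions that fails.

**Example 3 (the condition for $FPR$).** Let $T=\lceil n^{1/2}+n^{1/3}\rceil$, $\beta_1=1$, $c=p$ and $(\delta,\delta^*)=(1/2,2)$. Let $u_t=e_t$, and $x_{it}=g_{it}$ for $i\in N$. CKP's conditions $\delta>\min\{0,1-\kappa_1/3\}$ and $\delta^*>1$ hold, but $FPR\to_p1$.

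## 5 Conclusion

The selection properties of OCMT follow from two facts that do not refer to the path taken by the procedure. Any admissible set that omits a signal makes some omitted signal significant. Searching over all admissible sets leaves the exponent of the false rejection probability unchanged. The second fact is where sparsity of the projections is needed. It would be useful to know how far that condition can be relaxed, given that Example 2 rules out dropping it altogether.

## A Appendix

### A.1 Additional notations and preliminaries

We use two classical results.

*Burkholder's (1973) inequality.* For martingale differences $d_t$ and $q\ge2$, $E|\sum_td_t|^q\le C_qE(\sum_td_t^2)^{q/2}$. By Jensen's inequality, the right side is at most $C_qT^{q/2}\max_tE|d_t|^q$.

*The sunflower lemma* (Erdős and Rado, 1960). Among more than $M!\,r^M$ distinct sets, each with at most $M$ elements, there are $r+1$ whose pairwise intersections are all equal.

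Write

$$\langle v,w\rangle_T=T^{-1}\sum_tv_tw_t,\qquad \|v\|_T^2=\langle v,v\rangle_T,\qquad Z(v,w)=\sqrt T\langle v,w\rangle_T,\qquad L=\sqrt{2\ln n}.$$

Let $|v|_1$ be the sum of the absolute coefficients of $v$, so that $\|v\|\le C|v|_1$.

The four groups $\{1\}$, $\{u\}$, $\{x_i:i\in R\}$ and $\{x_i:i\in N\}$ are mutually orthogonal. If $v$ has $m$ nonzero coefficients, at most $l$ of them on noise variables, Assumption E(iii) therefore gives

$$|v|_1\le C\sqrt m\,\|v\|. \tag{A.1}$$

Let $S$ be admissible and $i\notin S$. By Assumption D, $x_i^S$ and $y^S=u+\sum_{j\le k}\beta_jx_j^S$ have boundedly many nonzero coefficients. Consequently

$$\sqrt\lambda\le\|x_i^S\|\le C,\qquad \sigma\le\|y^{S\cup\{i\}}\|\le\|y^S\|\le C,\qquad |x_i^S|_1+|y^S|_1\le C. \tag{A.2}$$

Put $s=k+k^*+l$ and $\rho=T^{\alpha-1/2}$. Since $\epsilon,\nu<\kappa_1/2$ and $\vartheta<1/2$, we can fix $\alpha>0$ so small that

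$$\rho=o(T^{-\vartheta}),\qquad s\rho=o(1),\qquad s\rho^2=o(T^{-1/2}).$$

Suppose that the martingale differences $d_t$ have bounded moments of every order. The inequalities of Burkholder and Markov give $\Pr(|T^{-1}\sum_td_t|>\rho)=O(T^{-\alpha q})$ for every $q\ge2$. Hence

$$\Big|T^{-1}\sum_td_t\Big|\le\rho\quad\text{outside a negligible event.} \tag{A.3}$$

By Assumptions A, B and E(i), this applies uniformly to the $O(n^2)$ centred products of two of $1,x_1,\dots,x_n,u$. Let $\mathcal G$ be the event that the inequality in (A.3) holds for all of them. Its complement is negligible. On $\mathcal G$, by bilinearity, all combinations satisfy

$$|\langle v,w\rangle_T-\langle v,w\rangle|\le\rho\,|v|_1|w|_1. \tag{A.4}$$

### A.2 Proofs of the Propositions and the Theorem

The propositions use three lemmas, proved in Section A.3. Lemma A1 linearises the $t$-ratio, Lemma A2 bounds the tail of the linear term, and Lemma A3 reduces the admissible sets to boundedly many.

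#### A.2.1 Proof of Proposition 1

Work on $\mathcal G$. If $S$ is admissible and $|\langle x_i^S,y^S\rangle|\ge\lambda T^{-\vartheta}$, then (A.2), (A.4) and Lemma A1 give

$$|t_{i,S}|\ge C^{-1}T^{1/2-\vartheta}>c_p(n,\delta^*).$$

Taking $S=\varnothing$ shows that $S^\circ\subseteq S_{(1)}$.

Now let $D\ne\varnothing$ be the set of signals omitted by an admissible $S$. The combination $y^S-u=\sum_{i\in D}\beta_ix_i^S$ is orthogonal to $u$ and has coefficient $\beta_i$ on $x_i$ for each $i\in D$. By Assumption E(iii),

$$\lambda\sum_{i\in D}\beta_i^2\le\|y^S-u\|^2=\sum_{i\in D}\beta_i\langle x_i^S,y^S\rangle .$$

So some $i\in D$ has $|\langle x_i^S,y^S\rangle|\ge\lambda|\beta_i|\ge\lambda T^{-\vartheta}$. ∎

#### A.2.2 Proof of Proposition 2

For $S$ null for $i$, put $v_S=x_i^S/\|x_i^S\|$ and $w_S=y^S/\|y^S\|$. These form a null pair. Indeed, if $i\in N$, orthogonality of the groups implies that $x_i^S$ involves only noise variables and $y^S$ involves only $u$ and covariates in $R$. If $i\in R$, then $y^S=u$. In either case $\langle x_i^S,y^S\rangle=0$, so $y^{S\cup\{i\}}=y^S$. On $\mathcal G$, Lemma A1 gives

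$$t_{i,S}=(1+o(1))Z(v_S,w_S)+o(1). \tag{A.5}$$

Let $Z^*$ be the largest $|Z(x_j,w)|$ over the $O(n^2)$ null pairs $(x_j,w)$ with $w\in\{x_1,\dots,x_n,u\}$. Lemma A2 with $b=d+2$, applied to the normalised pairs, shows that $\Pr(Z^*>CL)=O(n^{-d})$.

Fix $\eta>0$. Intersect the partitions that Lemma A3 provides for $x_i$ and for $y$, restrict them to the sets null for $i$, and choose a representative from each class. The representatives are non-random, and there are at most $K(\eta)^2$ of them.

If $S'$ represents $S$, then (A.1) and (A.2) give

$$|v_S-v_{S'}|_1+|w_S-w_{S'}|_1\le C\eta.$$

Here (A.1) applies because the differences have boundedly many nonzero coefficients, and either $l\to\infty$ or $\nu=0$ and no noise variable other than $x_i$ appears. Expanding in coordinates produces only pairs counted in $Z^*$, so

$$|Z(v_S,w_S)-Z(v_{S'},w_{S'})|\le|Z(v_S-v_{S'},w_S)|+|Z(v_{S'},w_S-w_{S'})|\le C\eta Z^*.$$

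On $\mathcal G\cap\{Z^*\le CL\}$, it follows from (3) and (A.5) that $|t_{i,S}|>c_p(n,d)$ implies

$$|Z(v_{S'},w_{S'})|>(\sqrt d-C\eta-o(1))L>\sqrt{\varkappa d}\,L,$$

once $\eta$ is fixed small enough. By Lemma A2, this has probability $O(n^{-\varkappa d})$ for each representative. ∎

#### A.2.3 Proof of Theorem 1

Let $B$ be the set of bad noise variables, namely those $i\in N$ with $|t_{i,S}|>c_p(n,\delta)$ for some admissible $S\not\ni i$. Put $\mathcal E=\mathcal G\cap\{|B|<l\}$. Proposition 2 and Markov's inequality give

$$E|B|=O(n^{1-\varkappa\delta}),\qquad \Pr(\mathcal E^c)=O(n^{1-\nu-\varkappa\delta}). \tag{A.6}$$

On $\mathcal E$, every $S_{(j)}$ is admissible and contained in $R\cup B$. This is clear for $j=0$. If it holds for $j-1$, any noise variable added at stage $j$ is bad, because $\delta_j\ge\delta$. Thus $S_{(j)}$ has fewer than $l$ noise variables, and it contains $S^\circ$ by Proposition 1.

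By Proposition 1 again, each stage that begins with a signal missing adds a signal. On $\mathcal E$, therefore, all signals are selected within $k$ stages, and

$$\{1,\dots,k\}\subseteq\hat S\subseteq R\cup B. \tag{A.7}$$

(a) If $\mathcal E$ occurs and $\hat P>k$, stage $k+1$ adds some $i$. The set $S_{(k)}$ is null for $i$, and $|t_{i,S_{(k)}}|>c_p(n,\delta^*)$. By Proposition 2 and a union bound over $i$, this has probability $O(n^{1-\varkappa\delta^*})$. Add $\Pr(\mathcal E^c)$.

(b) By (A.7), $\mathcal A_0$ contains $\mathcal G\cap\{B=\varnothing\}$. Hence $\Pr(\mathcal A_0^c)\le\Pr(\mathcal G^c)+E|B|$.

(c) All three rates lie in $[0,1]$. On $\mathcal E$, we have $TPR=1$ and $FPR\le(k^*+|B|)/(n-k)$. On $\mathcal A_0$, we have $FDR=0$. Take expectations and use (A.6) and (b). The limits follow by taking $\varkappa$ close to one. ∎

### A.3 Lemmas

**Lemma A1** *On $\mathcal G$, uniformly over admissible $S$ and $i\notin S$,*

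$$t_{i,S}=(1+o(1))\frac{Z(x_i^S,y^S)}{\|x_i^S\|\,\|y^{S\cup\{i\}}\|}+o(1).$$

**Proof.** Let $v,w\in\{x_i,y\}$, and let $g$ be any combination of $1$ and the covariates in $S$. By (A.1), $|g|_1\le C\sqrt s\|g\|$. Since $\langle v^S,g\rangle=0$, (A.2) and (A.4) give

$$\|g\|_T^2\ge(1-Cs\rho)\|g\|^2\ge\tfrac12\|g\|^2,\qquad |\langle v^S,g\rangle_T|\le C\rho\sqrt s\,\|g\|.$$

The least squares fit of $v^S$ on these regressors has sample norm $\sup_{g\neq0}|\langle v^S,g\rangle_T|/\|g\|_T\le C\rho\sqrt s$, and likewise for $w^S$. Because $\mathbf M_S$ annihilates $P_Sv$ and $P_Sw$,

$$T^{-1}\mathbf v'\mathbf M_S\mathbf w=\langle v^S,w^S\rangle_T+O(s\rho^2)=\langle v^S,w^S\rangle+o(1).$$

The first equality gives $T^{-1/2}\mathbf x_i'\mathbf M_S\mathbf y=Z(x_i^S,y^S)+o(1)$. The second gives $T^{-1}\mathbf x_i'\mathbf M_S\mathbf x_i=\|x_i^S\|^2+o(1)$ and, by partitioned regression,

$$\hat\sigma_{i,S}^2=\|y^S\|^2-\frac{\langle x_i^S,y^S\rangle^2}{\|x_i^S\|^2}+o(1)=\|y^{S\cup\{i\}}\|^2+o(1).$$

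Substitute in (2) and use the lower bounds in (A.2). ∎

**Lemma A2** *For fixed $b>0$, uniformly over null pairs with $\|v\|=\|w\|=1$ and $|v|_1,|w|_1\le C$,*

$$\Pr\big(|Z(v,w)|>\sqrt b\,L\big)=O(n^{-b}).$$

**Proof.** For real $x$ we have $e^{x-x^2/6}\le1+x+x^2/3$. To see this, note that $\ln(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$, which has the sign of $x$.

Put $d_t=v_tw_t$ and $h_t=E(d_t^2\mid\mathcal F_{t-1})$. For real $\tau$, the inequality gives

$$E\big(e^{\tau d_t-\tau^2d_t^2/6}\mid\mathcal F_{t-1}\big)\le1+\tau^2h_t/3\le e^{\tau^2h_t/3}.$$

Iterating,

$$E\exp\Big(\tau\sum_td_t-\frac{\tau^2}6\sum_td_t^2-\frac{\tau^2}3\sum_th_t\Big)\le1.$$

By (5), $\sum_th_t\le T$. By (A.3) applied to $d_t^2-h_t$, we have $\sum_td_t^2\le T(1+\rho)$ outside a negligible event.

Take $z=\sqrt b\,L$ and $\tau=\pm z/\sqrt T$. Outside that event, $\pm Z(v,w)>z$ makes the exponent exceed $z^2(1/2-\rho/6)$. By Markov's inequality, this has probability at most $n^{-b(1-\rho/3)}$, which is $O(n^{-b})$ because $\rho\ln n\to0$. ∎

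**Lemma A3** *For each $\eta>0$ there is a constant $K(\eta)$ with the following property. For each $v\in\{x_1,\dots,x_n,y\}$, the admissible sets can be partitioned into at most $K(\eta)$ classes such that $\|v^S-v^{S'}\|\le4\eta$ whenever $S$ and $S'$ are in the same class.*

**Proof.** Increase $M$ so that $P_Sv$ has at most $M$ nonzero coefficients for all these $v$ and all admissible $S$. Take a maximal family $\mathcal C$ of admissible sets containing $S^\circ$ whose projections $P_Sv$ are pairwise more than $2\eta$ apart. Every admissible set containing $S^\circ$ has its projection within $2\eta$ of one of these, and the empty set can form its own class. It suffices to bound $|\mathcal C|$.

Removing regressors with zero coefficients does not change a projection. We may therefore assume that $|S\setminus S^\circ|\le M$ for all $S\in\mathcal C$.

Fix an integer $r$ and suppose that $|\mathcal C|>M!\,r^M$. The sunflower lemma, applied to the sets $S\setminus S^\circ$, gives $r+1$ members of $\mathcal C$ with a common pairwise intersection $A\supseteq S^\circ$. At most one of their projections is within $\eta$ of $P_Av$. So there are $S_1,\dots,S_r$ with disjoint *petals* $S_j\setminus A$ and with $\|P_{S_j}v-P_Av\|>\eta$.

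Their union $U_0$ is admissible, since it has at most $rM<l$ noise variables if $\nu>0$, and none if $\nu=0$. Given $U_h$, write $p_h=P_{U_h}v$, and form $U_{h+1}$ by deleting every petal on which $p_h$ has a nonzero coefficient. Each step deletes at most $M$ petals, so $U_h$ still contains some $S_j$ when $h<r/M$.

Let $b_h$ be the part of $p_h$ carried by covariates outside $A$. For $h<r/M$,

$$\eta<\|P_{S_j}v-P_Av\|\le\|p_h-P_Av\|\le\|b_h\|\le C|p_h-p_{h+1}|_1\le C\|p_h-p_{h+1}\|.$$

The second inequality holds because $A\subseteq S_j\subseteq U_h$, and the third because $p_h-P_Av=b_h-P_Ab_h$. The fourth holds because no covariate in $b_h$ appears in $p_{h+1}$. The last is (A.1) with $m\le2M$.

The sets $U_h$ are nested, so the increments $p_h-p_{h+1}$ are orthogonal and their squared norms sum to at most $\|v\|^2\le C$. Hence $r\le C/\eta^2$, with $C$ independent of $r$. Choosing a larger $r$ gives a contradiction, so $|\mathcal C|\le M!\,r^M$ for that $r$. ∎

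### A.4 Calculations for Section 4

**Example 1.** Lemma A1 does not use Assumption E(ii), and it applies here with $\nu=0$. For $i\in N$, we have $\|x_i\|^2\|y\|^2=4/3$. Given the series $s_t$ and $y_t$, the variables $Z(x_i,y)$, $i\in N$, are independent centred normals with variance $T^{-1}\sum_ts_ty_t^2\to_p10/3$. Hence

$$\max_{i\in N}|t_{i,\varnothing}|/L\to_p\sqrt{5/2},\qquad\text{whereas}\qquad c_p(n,2)/L\to\sqrt2 .$$

A noise variable is therefore selected with probability tending to one.

**Example 2.** Take $\nu=1$ and $\vartheta=1/4$. If $S$ contains $m$ noise variables and $i\in N\setminus S$, then

$$P_Sx_i=\frac1{m+1}\sum_{j\in S\cap N}x_j,\qquad \|x_i^S\|^2=1+\frac1{m+1}.$$

Thus (A.2) holds. Lemma A1 and Proposition 1 use Assumption D only through (A.2), so both remain valid.

For $i\in N$, write $W_i=Z(x_i,u)=\xi+\xi_i$, where $\xi=Z(f,u)$ and the $\xi_i=Z(g_i,u)$ are independent standard normals. On $\mathcal G$, the set $S=S_{(1)}$ contains the signal, $\beta_1Z(x_i,x_1)=o(1)$, and

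$$t_{i,\varnothing}=(1+o(1))\frac{W_i}{\sqrt2}+o(1),\qquad t_{i,S}=\frac{1+o(1)}{\|x_i^S\|}\Big(W_i-\frac1{m+1}\sum_{j\in S\cap N}W_j\Big)+o(1).$$

The event $0.5L\le\xi\le0.6L$ has probability $n^{-1/4+o(1)}$. Independently of it, with probability tending to one, $\min_i\xi_i\in[-1.01L,-0.99L]$ and at least $\ln n$ of the $\xi_i$ exceed $0.95L$.

Suppose that these events and $\mathcal G$ all occur. The first stage selects $m\ge\ln n$ noise variables, each with $W_j\ge(\sqrt2-o(1))L$. The index minimising $\xi_i$ has $W_i\in[-0.51L,-0.39L]$ and is not selected. Its second-stage ratio has absolute value at least $(\sqrt2+0.39-o(1))L$, which exceeds $c_p(n,2)$. Hence $\hat P>1$.

**Example 3.** Given $\mathbf y$, the first-stage ratios of the noise variables are independent. Each is $\sqrt{T/(T-2)}$ times a Student variable with $T-2$ degrees of freedom. By the normal approximation to Student tails, each is significant with probability $n^{-1/2}\{1+O(T^{-1}\ln^2n)\}$. Hence $|S_{(1)}|=n^{1/2}+O_p(n^{1/4})$, and the second-stage regressions have $m=(1+o_p(1))n^{1/3}$ residual degrees of freedom.

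Condition on $\mathbf y$, $S_{(1)}$ and the selected columns. An unselected noise column is then a standard normal vector conditioned on an event of probability $1-o(1)$. Up to $o(1)$ in total variation, its second-stage ratio is $\sqrt{T/m}$ times a Student variable with $m$ degrees of freedom. Since $\sqrt{T/m}$ is of order $n^{1/12}$, that column is selected with probability tending to one. Thus $E(FPR)\to1$.
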